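# Sharp Variance Bounds for Graph Size Estimation from Random Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Wang compared random node (RN) sampling with random edge (RE) sampling for estimating the number $N$ of nodes in a graph. Their variance ratio is an approximation for one collision estimator, and it treats the two ends of an edge as independent PPS (probability proportional to size) draws. We determine the ratio between the best possible estimators, including its leading constant, for PPS sampling and for RE sampling in the configuration model. Optimality is in the local asymptotic minimax sense. The sample size $n$ is assumed to be much smaller than $N$, and much larger than both $\sqrt N$ and the squared mean degree.

The optimum is attained by an explicit estimator that needs no prior knowledge of the graph. On every simple graph, that estimator achieves at least half of the ratio. Under a further bound on the maximum degree, we obtain the exact optimal ratio for simple graphs too. For power laws with degree-rank exponent $1/2<\alpha<1$, the earlier formula predicts that RN sampling wins beyond $n\asymp N^\alpha$. We prove that RE sampling instead keeps an advantage of order at least $(N/n)^{2-1/\alpha}$ throughout $\sqrt N\ll n\ll N$.

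## 1. Introduction

The size of a network behind a query interface is usually inferred from repetitions in a small sample. Random edges favour nodes of high degree, so they produce repetitions sooner than random nodes do. The question is how much accuracy this gains.

Write $\langle\cdot\rangle$ for the average over nodes, $d$ for the degree, and $\Gamma=\langle d^2\rangle/\langle d\rangle^2$. The main theorem of Lu and Wang [12] compares the RN and RE collision estimators on samples of $n$ nodes:

$$\frac{var(\widehat N_N)}{var(\widehat N_E)}\approx\Gamma\left(1+\frac{2n\langle d^3\rangle}{N\Gamma\langle d\rangle^3}\right)^{-1}.\tag{1}$$

The third moment creates a tipping point beyond which RN sampling appears to be better. Their derivation leaves open whether the sample or the estimator is responsible.

**State of the art.** Katzir, Liberty and Somekh [11] obtain relative error $\varepsilon$ from $O(\varepsilon^{-2}(\sqrt{N/\Gamma}+\langle d\rangle))$ PPS samples. Kanade, Mallmann-Trenn and Verdugo [10] prove that this order is necessary for constant $\varepsilon$. For the related problem of estimating the sum of the degrees, the worst-case dependence on $\varepsilon$ is known up to constants [3, 6], and instance bounds are known with a gap of about $1/\varepsilon$ [4]. These results do not determine the optimal variance for $N$ at a given degree sequence.

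**Our contribution.** For $\max(\sqrt N,\langle d\rangle^2)\ll n\ll N$, we answer three questions.

- *What is the best possible ratio?* For PPS sampling, and for RE sampling in the configuration model, it is
$$\Gamma_n\left(1+\frac{nH\Gamma_n}{2N}\right)^{-1}.$$
Here $H=\langle d\rangle\langle 1/d\rangle$, and $\Gamma_n\le\Gamma$ is an explicit damped version of $\Gamma$. The lower bound covers all estimators, biased or not.

- *What is the effect of the dependence between the ends of an edge?* On any simple graph, our estimator has at most twice its configuration-model variance. If $nd_{\max}^2\ll N\langle d\rangle$, the optimal ratio over simple graphs is $\Gamma-1/(2\langle d\rangle)$.

- *Does (1) locate the tipping point of the sampling method?* It can err in either direction. On power laws the optimal ratio is polynomially larger than (1). On other degree sequences, (1) promises an advantage that no estimator can deliver.

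We also prove an error bound that holds at every sample size, for PPS sampling and for RE sampling on simple graphs.

## 2. The Background

Graphs are undirected and have no isolated nodes. Define

$$b(x)=\frac{x}{e^x-1},\qquad \beta(x)=x+b(x)=\frac{x}{1-e^{-x}},\qquad g(x)=x(1-b(x)).$$

Table 1: Notation

| Notation | Meaning | Definition |
|---|---|---|
| $\tau$ | volume | $\sum_v d_v$ |
| $w$ | nodes per draw | $1$ for PPS, $2$ for RE |
| $\lambda$ | sampling rate | $n/\tau$ |
| $x_v$ | expected count of node $v$ | $\lambda d_v$ |
| $\bar C$ | expected PPS collisions, to first order | $\frac12\sum_v x_v^2=n^2\Gamma/(2N)$ |
| $H$ | arithmetic over harmonic mean degree | $\langle d\rangle\langle1/d\rangle\in[1,\langle d\rangle]$ |
| $I$ | damped collision count | $\sum_v g(x_v)$ |
| $J$ | the same, corrected for repeated edges | $I-(1-1/w)\tau g(\lambda)$ |
| $\Gamma_n$ | damped $\Gamma$ | $2NJ/n^2$ |
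| $\sigma^2$ | target relative variance | $H/n+1/J$ |

The function $b(x)=\frac x2\coth\frac x2-\frac x2$ is convex and decreasing, with $b(0)=1$ and $b'(0)=-1/2$. Also $x^2/g(x)=x+x^2/(e^x-1-x)\le x+2$. Hence

$$\frac{x^2}{2+x}\le g(x)\le\min\Big(x,\frac{x^2}2\Big),\qquad s\,g(x)\le g(sx)\le s^2g(x)\quad(s\ge1).\tag{2}$$

It follows that $I\ge\tau g(\lambda)$ and $I/2\le J\le I\le\min(n,\bar C)$. It also follows that multiplying $n$ by $s\in[1/2,2]$ changes $I$, $J$ and $\sigma$ by factors $e^{O(|s-1|)}$. We call this fact *scaling*. By (2) and Cauchy–Schwarz,

$$\frac1I\le\frac1{\bar C}+\frac{\sum x_v^3}{(\sum x_v^2)^2}\le\frac1{\bar C}+\frac1{\sqrt{2\bar C}}.\tag{3}$$

Limits are taken along sequences of degree sequences and sample sizes such that

$$\bar C\to\infty,\qquad \langle d\rangle^2=o(n),\qquad n=o(N).\tag{A}$$

These conditions formalize the working assumptions of [12]. They imply $\lambda\to0$, $J\to\infty$ and $\sigma\to0$.

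### 2.1. Sampling Methods and Their Estimators

A sample consists of $n/w$ independent draws. A PPS draw returns node $v$ with probability $d_v/\tau$, and here the $d_v$ may be any positive integers. An RE draw returns a uniform edge and both its ends. Degrees of sampled nodes are revealed. Identities of nodes and edges can only be compared for equality. RN sampling is PPS sampling with all weights equal to one, so RN estimators use node identities only.

In the *configuration model*, node $v$ has $d_v$ stubs, and the stubs are paired uniformly at random. Loops and parallel edges are allowed, and expectations include the pairing.

Our estimator has three steps.

1. Generate a Poisson variable with mean $(n-n^{2/3})/w$, cap it at $n/w$, and call the result $M$. Keep the first $M$ draws. Let $S$ be the set of nodes in them and, for RE sampling, let $R$ be the number of distinct edges.
2. Let $\widehat\lambda$ be the positive solution $t$ of
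$$\sum_{v\in S}\beta(td_v)=M+(w-1)R\,\beta(t).\tag{4}$$
3. With $k_v$ the number of occurrences of $v$ in the kept draws, output
$$\widehat N=\frac1{\widehat\lambda}\sum_{v\in S}\frac{k_v}{d_v}.$$

For nonempty $S$ there is at most one solution (Section 5.2). If $S$ is empty or there is no positive solution, output $|S|$.

### 2.2. An Illustrating Case

When every $td_v$ is small, we have $\beta(x)\approx1+x/2$, and (4) for RE sampling gives

$$\widehat\lambda\approx\frac{2(M+R-|S|)}{\sum_{v\in S}d_v-R}.$$

A node met on $k$ distinct edges adds $k-1$ to $M+R-|S|$, whereas it adds $\binom k2$ to the collision count. An edge drawn a second time adds one, although both its ends repeat. The first difference keeps hubs from dominating the variance. The second avoids counting one event twice.

### 2.3. Related Estimators

For $w=1$, equation (4) is known. It is the zero-truncated Poisson likelihood equation from capture–recapture studies [7], which builds on Huggins [8] and Alho [1]. That literature also splits the variance into a detection part and a parameter part, as $\sigma^2$ does. Braams [5] uses the fixed-sample version of the equation for normalizing constants. What we add is the edge term in (4), an analysis for arbitrary degree sequences under (A) and for dependent endpoints, and the matching lower bound.

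For estimating $\tau$, Beretta and Tětek [3] use $O(\sqrt N/\varepsilon)$ samples when $N$ is known. Bhattacharya, Mondal and Pradhan [4] use about $\varepsilon^{-2}\sqrt{N/\Gamma}$. Fan and Shin [6] use $O(\min\{\nu/\varepsilon,\ \varepsilon^{-2}+\sqrt\nu/\varepsilon\})$ random edges, where $\nu$ is the matching number. An estimate of $\tau$ becomes an estimate of $N$ after averaging $1/d$ over $O(H/\varepsilon^2)$ samples. Random walks, which we do not treat, are studied in [2].

## 3. Variances of the Estimators

We truncate the squared error, so that rare samples without repetitions do not decide the comparison. For a sample from a sequence $d'$ with $N'$ nodes, and a scale $s$, put

$$r_K(\widetilde N,d')=\mathbb E\min\left\{K,\frac{(\widetilde N-N')^2}{N^2s^2}\right\}.$$

An estimator *has variance at most $N^2s^2$* at $d$ if $\limsup r_K(\widetilde N,d)\le1$ for every $K$.

A lower bound must involve more than one sequence, since a constant estimator can be exactly right at $d$. Let $\mathcal U_\delta$ consist of the sequences $d'$ with $d'_{\max}\le d_{\max}$ whose values of $N,\tau,\Gamma,H,J$ lie within a factor $1\pm\delta$ of those of $d$. We call $N^2s^2$ the *optimal variance*, written $var^*$, if

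$$\lim_{\delta\to0}\ \lim_{K\to\infty}\ \lim\ \inf_{\widetilde N}\ \sup_{d'\in\mathcal U_\delta}r_K(\widetilde N,d')=1,\tag{5}$$

whether the innermost limit is read as $\liminf$ or as $\limsup$. This is the usual local asymptotic minimax criterion. The infimum includes randomized estimators and estimators that know $d$. For the optimal variance *over simple graphs*, the supremum runs over simple graphs with degree sequence in $\mathcal U_\delta$. Below, $s=\sigma$ unless stated otherwise.

### 3.1. Variance of RN Sampling

The RN variance computed in [12] cannot be improved.

**Lemma 1.** *If $\sqrt N\ll n\ll N$, then $var^*_{RN}\sim2N^3/n^2$.*

*Proof.* Unit weights satisfy (A) and give $H=1$ and $J=Ng(n/N)\sim n^2/(2N)$. Thus $\sigma^2\sim2N/n^2$. Every member of $\mathcal U_\delta$ has unit weights, so the claim is the PPS case of (7) below. □

### 3.2. Variance of PPS and RE Sampling

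The structure of the graph enters through a measure of degree correlation across edges:

$$c_v=b(\lambda)-b(x_v),\qquad z_v=\frac1{Nx_v}-\frac{c_v}J,\qquad\Theta=2\lambda\sum_{uv\in E}z_uz_v.$$

**Lemma 2 (Variance of $\widehat N$).**

*(a) For PPS sampling, and for RE sampling on a simple graph, there is an absolute constant $c$ such that, for all $n$ and $0<\varepsilon\le1$,*
$$\Pr(|\widehat N-N|>\varepsilon N)\le c\,\sigma^2/\varepsilon^2.\tag{6}$$

*(b) Assume (A). For PPS sampling, and for RE sampling in the configuration model, $\widehat N/N=1+L+o_P(\sigma)$ with $\mathbb EL=0$ and $\mathbb EL^2\sim\sigma^2$.*

*(c) Assume (A). For RE sampling on a simple graph, the same expansion holds with $\mathbb EL^2=\sigma^2+\Theta+o(\sigma^2)$, and $|\Theta|\le\sigma^2$.*

**Lemma 3 (Lower bound).** *Assume (A) and fix $\delta>0$. For PPS sampling, and for RE sampling in the configuration model, every sequence of estimators satisfies*
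$$\liminf\sup_{d'\in\mathcal U_\delta}r_K(\widetilde N,d')\ge\mathbb E\min\{K,\zeta^2\},$$
*where $\zeta$ is standard normal. If $nd_{\max}^2=o(\tau)$, this also holds for RE sampling with the supremum over simple graphs.*

The proofs are in Sections 5 and 6.

Any choice of $d'\in\mathcal U_\delta$ satisfies (A) and has $N'\sigma'=(1+O(\delta))N\sigma$. The truncated loss is bounded and Lipschitz, so Lemma 2(b) gives $\limsup\sup_{\mathcal U_\delta}r_K(\widehat N,d')\le1+O(\delta)$. With Lemma 3, this shows that under (A), in both models,

$$var^*\sim N^2\left(\frac Hn+\frac1J\right).\tag{7}$$

**Theorem 1.** *Suppose $\max(\sqrt N,\langle d\rangle^2)\ll n\ll N$.*

*(a) For PPS sampling, and for RE sampling in the configuration model, $\widehat N$ attains the optimal variance, and*
$$\frac{var^*_{RN}}{var^*}\sim\Gamma_n\left(1+\frac{nH\Gamma_n}{2N}\right)^{-1}.\tag{8}$$

*(b) For RE sampling on any simple graph, $\widehat N$ has variance at most $2N^2\sigma^2$. It therefore achieves at least half of the ratio (8).*

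*(c) If also $nd_{\max}^2=o(\tau)$, then $\widehat N$ attains the optimal RE variance over simple graphs, and*
$$\frac{var^*_{RN}}{var^*}\sim\Gamma-\frac1{2\langle d\rangle}.$$

*Proof.* Condition (A) holds because $\bar C\ge n^2/(2N)$. Part (a) follows from Lemma 1 and (7), and part (b) from Lemma 2(c).

For (c), note that $0\le c_v\le x_v/2$ and $\sum x_vc_v=I-\tau g(\lambda)\le J$. Hence
$$|\Theta|\le\sum x_vz_v^2\le \frac Hn+\frac{\lambda d_{\max}}{2J}.$$
Since $J\le\bar C\le n\lambda d_{\max}/2$ and $H\le d_{\max}$, we have $H/n\le\lambda d_{\max}^2/(2J)=o(1/J)$. So $\sigma^2\sim1/J$ and $\Theta=o(\sigma^2)$. The same holds throughout $\mathcal U_\delta$, and Lemmas 2(c) and 3 give $var^*\sim N^2/J$. Finally $\max x_v\to0$, so
$$J\sim\bar C-\frac{n\lambda}4=\frac{n^2}{2N}\Big(\Gamma-\frac1{2\langle d\rangle}\Big).\qquad\square$$

We draw two consequences. First, $\Gamma_n\le\Gamma$. In the settings of (a) and (c), the ceiling $\Gamma$ that [12] found for the collision estimator thus binds all estimators in the sense of (5).

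Second, (6) contains the earlier sample bounds for $N$. By (3), it implies the bound of [11]. If some $k$ nodes carry at least half the volume, then (2) and Cauchy–Schwarz give $1/I\le8k/n^2+2/n$. The $2\nu$ ends of a maximum matching form such a set. So $O(\sqrt\nu/\varepsilon+H/\varepsilon^2)$ samples suffice, which is what converting [3, 6] into estimators of $N$ yields.

### 3.3. Two Families of Degree Sequences

**Corollary 1.** *Fix $1/2<\alpha<1$ and let $d_j=\lceil(N/j)^\alpha\rceil$, raising one degree by one if parity requires it. For $\sqrt N\ll n\ll N$, the ratio (8) has order $(N/n)^{2-1/\alpha}$, while (1) has order $N^\alpha/n$.*

*Proof.* Both $\langle d\rangle$ and $H$ are bounded, and $x_j\asymp yj^{-\alpha}$ with $y=nN^{\alpha-1}$. For $N^{1-\alpha}\le n\le N$, splitting the sum at $j=y^{1/\alpha}$ gives $J\asymp\sum\min(x_j,x_j^2)\asymp y^{1/\alpha}$. Since $J\le n$, we get $\sigma^2\asymp y^{-1/\alpha}$, which gives the first claim. In (1), $\Gamma\asymp N^{2\alpha-1}$, and the second term in the bracket is $2\sum x_j^3/\sum x_j^2\asymp y$. □

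For example, at $\alpha=2/3$ and $n=N^{2/3}$, formula (1) is bounded, while the optimal ratio has order $N^{1/6}$. By (6) and (2), error $\varepsilon\ge N^{-1/2}$ needs only $O(N^{1-\alpha}\varepsilon^{-2\alpha})$ samples. For $\varepsilon=N^{-t}$ with $0<t<1/2$, this is polynomially smaller than both $N^{1-\alpha}\varepsilon^{-2}$ and $\sqrt N/\varepsilon$.

The term $H/n$ has no counterpart in (1), and it can reverse the comparison.

**Corollary 2.** *Let half the nodes have degree $1$ and half have degree $k$, where $k\to\infty$ and $k^3=o(N)$. Let $n\sim tN/k$ for fixed $t>0$. Then (1) tends to $2$, but (8) tends to $8/(4+t)$, which is below $1$ for $t>4$.*

*Proof.* Here $\Gamma\to2$, $\langle d^3\rangle/\langle d\rangle^3\to4$ and $H\sim k/4$. Also $\Gamma_n\to2$, because $\max x_v\to0$ and $\langle d\rangle\to\infty$. □

## 4. Discussions and Conclusions

The optimal variance has two sources. The term $1/J$ is the cost of learning the sampling rate from repetitions. The term $H/n$ is the cost of seeing nodes of low degree rarely. The early tipping point on the power laws of Corollary 1 comes from counting collisions in pairs, and it disappears with a better estimator.

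For simple graphs with large hubs we prove only upper bounds. Our RE lower bound in that range uses multigraphs, and particular simple graphs may admit better estimators. Sharp constants for $n$ comparable to $N$, and for random walks, remain open. We have run no experiments, so the speed of convergence on real networks is untested.

## 5. Appendix: Proof of Lemma 2

By a Chernoff bound, the cap in step 1 is exceeded with probability $O(1/n)=O(\sigma^2)$. We may therefore take $M$ to be Poisson.

We also write $n$ for $n-n^{2/3}$. By scaling, this changes $\sigma^2$ by a factor that is bounded for $n\ge8$ and tends to one. For $n<8$, (6) is trivial. By (2), each $z_v$ changes by $o(\bar z_v)$ uniformly, where $\bar z_v=1/(Nx_v)+(1-b(x_v))/J$. Since $\sum x_v\bar z_v^2=O(\sigma^2)$, the change in $\Theta$ is $o(\sigma^2)$.

Sections 5.1 and 5.2 treat PPS sampling and simple graphs together. For PPS sampling, sums over $uv\in E$ are empty and $\Theta=0$.

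### 5.1. An Orthogonal Expansion

We use Hoeffding's orthogonal decomposition. A *block* is a single stub for PPS sampling and an edge for RE sampling. The numbers $X_e$ of draws of the $\tau/w$ blocks are independent Poisson variables with mean $\lambda$. Put $\omega=e^\lambda-1$ and

$$Z_e=1-e^\lambda\mathbf 1\{X_e=0\},\qquad W_e=X_e-\beta(\lambda)\mathbf 1\{X_e>0\}=X_e-\lambda-b(\lambda)Z_e.$$

Both have mean zero. From $\mathbb EZ_e^2=\omega$ and $\mathbb EX_eZ_e=\lambda$ we get $\mathbb EW_eZ_e=0$ and $\mathbb EW_e^2=g(\lambda)$.

Let $\mathbf 1_v$ indicate $v\in S$. Then

$$\beta(x_v)\mathbf 1_v=x_v+b(x_v)\Big(1-\prod_{e\ni v}(1-Z_e)\Big)=x_v+b(x_v)\Big(\sum_{e\ni v}Z_e+Q_v\Big),\tag{9}$$

where $Q_v$ collects the products of two or more factors. Products over different sets of blocks are orthogonal, and $Q_v$ is orthogonal to every function of a single $X_e$. Two nodes share at most one block, so the $Q_v$ are mutually orthogonal.

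By (9),
$$k_v-\beta(x_v)\mathbf 1_v=\sum_{e\ni v}(W_e+c_vZ_e)-b(x_v)Q_v.$$
The left side has variance $g(x_v)$, by the calculation made for $W_e$. Therefore

$$g(x_v)=d_vg(\lambda)+\omega d_vc_v^2+b(x_v)^2\,\mathbb EQ_v^2,\qquad\text{and so}\qquad\omega\sum_vd_vc_v^2\le J.\tag{10}$$

Define $\Psi(s)=M+(w-1)R\beta(s\lambda)-\sum_v\mathbf 1_v\beta(sx_v)$. Its root is $\widehat s=\widehat\lambda/\lambda$. From (9),

$$\Psi(1)=\sum_e\Big(W_e+Z_e\sum_{v\in e}c_v\Big)-\sum_vb(x_v)Q_v.\tag{11}$$

By (10), $\mathbb E\Psi(1)^2=J+2\omega\sum_{uv\in E}c_uc_v\le2J$.

Put $f_e=\sum_{v\in e}1/d_v$, so that $\sum f_e=N$, and let $Y=\sum_ef_e(X_e-\lambda)/(\lambda N)$. Then

$$\widehat N/N=(1+Y)/\widehat s,\qquad\mathbb EY^2\le wH/n.$$

### 5.2. Solving the Estimating Equation

Let
$$D=-\Psi'(1)=\sum_v\mathbf 1_vx_v\beta'(x_v)-(w-1)R\lambda\beta'(\lambda).$$
The identity $(1-e^{-x})x\beta'(x)=g(x)$ gives $\mathbb ED=J$. Each product of $Z$'s occurs in (9) for at most two nodes. So the first sum has variance at most $2\sum x_v^2e^{-x_v}=O(I)$. The second term has variance $O(\tau\lambda^2e^{-\lambda})=O(I)$. Thus $var(D)=O(J)$.

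Let $\Sigma=\sum_v\mathbf 1_vx_v$. For RE sampling, $R\lambda\le\Sigma/2$. The function $\beta'$ increases from $1/2$ to $1$, and $x\beta''(x)$ is bounded. Hence $\Sigma/4\le-\Psi'(s)\le\Sigma$ for all $s>0$, and $\Psi''(s)=O(\Sigma)$ on $[1/2,2]$. In particular, there is at most one root when $S$ is nonempty. If $D\ge J/2$ and $|\Psi(1)|\le J/16$, the root exists and satisfies

$$|\widehat s-1|\le\frac{8|\Psi(1)|}J,\qquad\widehat s-1=\frac{\Psi(1)}D+O\Big(\frac{\Psi(1)^2}{J^2}\Big).\tag{12}$$

The events $D\ge J/2$, $|\Psi(1)|\le\varepsilon J/32$ and $|Y|\le\varepsilon/4$ together imply $|\widehat N/N-1|\le\varepsilon$. Chebyshev's inequality now proves (a).

Under (A), equation (12) gives $\widehat N/N-1=Y-\Psi(1)/J+o_P(\sigma)$. Since $\mathbb E(X_e-\lambda-Z_e)^2=\omega-\lambda=o(\lambda)$, replacing $X_e-\lambda$ by $Z_e$ in $Y$ costs $o_P(\sigma)$. The leading term is then

$$L=\sum_e\Big(Z_e\sum_{v\in e}z_v-\frac{W_e}J\Big)+\frac1J\sum_vb(x_v)Q_v.\tag{13}$$

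Orthogonality and (10) give

$$\mathbb EL^2=\frac1J+\frac\omega\lambda\Big(\frac Hn-\frac2{NJ}\sum_vc_v+\Theta\Big).\tag{14}$$

Here $\omega/\lambda\to1$ and $\sum c_v\le n/2=o(N)$. By (10) again,
$$|\Theta|\le\sum x_vz_v^2\le\frac Hn+\frac1{J^2}\sum x_vc_v^2\le\sigma^2.$$
This proves (c) and the PPS case of (b).

### 5.3. The Configuration Model

Let $\ell_v$ be the number of loops at $v$, and $m_{uv}$ the number of edges joining $u\ne v$. Counting pairs of stubs gives
$$\mathbb E\ell_v\le d_v^2/\tau,\qquad\mathbb E\binom{m_{uv}}2=O(d_u^2d_v^2/\tau^2).$$
We repeatedly use $n^{-1}\sum x_v^2e^{-x_v/4}=O(I/n)=O(1)$. A loop counts its node twice in $\sum_{v\in e}$. The bound on $\mathbb EY^2$ and the deterministic bounds (12) are unchanged.

*Loops.* Attach an independent copy $X'_e$ to the second stub of each loop $e$. Every node now has $d_v$ independent stub variables. Define $\mathbf 1_v^*$ and $Q_v$ from these, so that (9) holds for $\mathbf 1^*_v$.

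Given the graph, $\Pr(\mathbf 1_v^*\ne\mathbf 1_v)\le\lambda\ell_ve^{-x_v/2}$. Replacing $\mathbf 1_v$ by $\mathbf 1_v^*$ therefore changes $\Psi(1)$ and $D$, in expected absolute value, by at most
$$n^{-1}\sum\beta(x_v)x_v^2e^{-x_v/2}=O(1).$$
The modified $D$ has mean $J$ and variance $O(J)$ as before. The modified $\Psi(1)$ differs from the right side of (11) by the sum of $b(x_v)(Z_e-Z_e')$ over loops. That sum has second moment $2\omega\sum b(x_v)^2\mathbb E\ell_v=O(1)$.

*Parallel edges.* Given the graph, for $u\ne v$,
$$0\le\mathbb EQ_uQ_v=(1+\omega)^{m_{uv}}-1-\omega m_{uv}\le\omega^2\binom{m_{uv}}2e^{(x_u+x_v)/2}.$$
After averaging over the graph,
$$\sum_{u\ne v}b(x_u)b(x_v)\mathbb EQ_uQ_v=O\Big(\big(n^{-1}\textstyle\sum_v x_v^2b(x_v)e^{x_v/2}\big)^2\Big)=O(1).$$

Thus $\Psi(1)=O_P(\sqrt J)$ and $D=J+O_P(\sqrt J)$. The expansion with leading term (13) remains valid. Formula (14) holds with $\mathbb E\Theta$ in place of $\Theta$, up to $O(J^{-2})$.

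*The correlation term.* Two given stubs are paired with probability $1/(\tau-1)$, so
$$\mathbb E\Theta=\frac{(\sum x_vz_v)^2}{\lambda(\tau-1)}-\frac{\sum x_vz_v^2}{\tau-1}.$$
We have $\sum x_vz_v=1-(I-\tau g(\lambda))/J=\tau g(\lambda)/(2J)$, which is at most $\min(1,n\lambda/(4J))$. So the first term is $O(\lambda/J)$, and the second is at most $\sigma^2/(\tau-1)$. Hence $\mathbb E\Theta=o(\sigma^2)$, which completes (b). □

## 6. Appendix: Proof of Lemma 3

We use the Hájek–Le Cam theorem [13, Theorem 3.11.5] in the following form. Suppose a sequence of families $(P_h)_{h\in\mathbb R}$ satisfies $\ln(dP_h/dP_0)=h\Xi-h^2/2+o_P(1)$ under $P_0$, with $\Xi$ converging in law to $\zeta$. Then all possibly randomized statistics $\widetilde h$ satisfy

$$\sup_{F\subset\mathbb R\text{ finite}}\liminf\max_{h\in F}\mathbb E_h\min\{K,(\widetilde h-h)^2\}\ge\mathbb E\min\{K,\zeta^2\}.\tag{15}$$

We construct random sequences with about $N+hN\sigma$ nodes, and an experiment of this kind from which their samples can be simulated. The lower bound of [10] duplicates a whole graph. To obtain the sharp constant, we replicate individual nodes at rates that depend on their degrees.

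Call the true sample size $n_0$. Put $\epsilon=I^{-1/4}+\lambda^{1/2}\to0$ and $n=(1+\epsilon)n_0$. By scaling, we may compute all the quantities of Table 1 at $n$.

Put $T=\min(I^{1/4},\lambda^{-1/2})\to\infty$. Call $v$ *light* if $x_v\le T$ and *heavy* otherwise. There are at most $n/T$ heavy nodes. Write $\sum'$ for a sum over light nodes. By (2), $\sum'x_v^2=O(TI)$. All estimates below are uniform for bounded $h$.

### 6.1. The Perturbed Sequences

Put
$$q=1-e^{-\lambda},\qquad\pi_v=1-e^{-x_v},\qquad a_v=qd_v/\pi_v,\qquad\theta=h/(\sigma J).$$
Then $|\theta|\le|h|J^{-1/2}\le|h|\sigma$. Form $d'$ by keeping every heavy node and replacing each light node $v$ by an independent Poisson number of copies, with mean

$$\mu_v=\exp\Big(\frac h{\sigma N\pi_v}+\theta a_v\Big)\,(1-q+qe^{-\theta})^{d_v}.$$

For RE sampling, add one leaf if the volume is odd.

We have $a_v-qd_v=(q/\lambda)b(x_v)$ and $1/x_v\le1/\pi_v\le1+1/x_v$. Since $\sigma\ge n^{-1/2}$, condition (A) gives
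$$\frac1{\sigma N\pi_v}\le\frac{\sqrt n}N+\frac{\langle d\rangle}{\sqrt n}\to0.$$
Also $x_v\theta^2=O(T/J)\to0$. So, uniformly over light nodes, $\mu_v\to1$ and

$$\mu_v-1=(1+o(1))\frac h\sigma\Big(\frac1{N\pi_v}+\frac{b(x_v)}J\Big)+O(x_v\theta^2).\tag{16}$$

Using $n=o(N)$, $1-x/2\le b(x)\le1$ and $b(T)\to0$, we find

$${\sum}'\frac1{\pi_v}\sim\frac{N^2H}n,\qquad{\sum}'b(x_v)\sim N,\qquad{\sum}'\frac{x_v}{\pi_v}\sim N,\qquad{\sum}'x_vb(x_v)=n-I+o(n).$$

Sum (16) over light nodes. The error term contributes $O(n\theta^2)=o(N\sigma)$, and $var(N')=O(N)=o(N^2\sigma^2)$. Therefore

$$N'=N+hN\sigma+o_P(N\sigma).\tag{17}$$

Next, sum (16) with weights $x_v$. The main term is $\theta(J+n-I+o(n))=\theta n(1+o(1))$, because $I-J\le n\lambda$. The error term is $O(Tn\theta^2)=o(nJ^{-1/2})$. The variance of $\lambda\tau'$ is $O(TI)$. Therefore

$$\tau'/\tau=1+\theta+o(J^{-1/2})+O_P(\sqrt{TI}/n).\tag{18}$$

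Finally, consider the sums of $1/d_v$, $x_v^2$ and $g(x_v)$ over $d'$, with $\lambda$ held fixed. Their means are asymptotic to their values at $d$. A light node contributes at most $1$, $T^2$ and $T$ respectively. These are negligible against the totals, which are at least $N/\langle d\rangle$, $2I$ and $I$. By Chebyshev's inequality each sum is concentrated. Together with (17), (18) and scaling, this gives $\Pr(d'\in\mathcal U_\delta)\to1$.

### 6.2. An Auxiliary Experiment

Mark each stub of $d'$ independently with probability $q_h=qe^{-\theta}/(1-q+qe^{-\theta})$. Let $P_h$ be the law of the following observations:

- for each light $v$ and each $k\ge1$, the number $N_{v,k}$ of copies of $v$ with exactly $k$ marks;
- for each heavy $v$, its number $k_v$ of marks;
- for $1\le r<n/w$, an independent variable $G_r$ with $\Pr(G_r=j)=(1-\rho_r)\rho_r^j$ for $j\ge0$, where $\rho_r=rwe^{-\theta}/\tau$.

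These observations are independent. By the choice of $\mu_v$, the variable $N_{v,k}$ is Poisson with mean

$$\binom{d_v}kq^k(1-q)^{d_v-k}e^{h\chi_v(k)},\qquad\chi_v(k)=\frac1\sigma\Big(\frac1{N\pi_v}+\frac{a_v-k}J\Big).$$

So $(P_h)$ is an exponential family with natural parameter $h$ and statistic

$$\Xi={\sum}'\sum_{k\ge1}\chi_v(k)N_{v,k}-\frac1{\sigma J}\Big(\sum_{v\text{ heavy}}k_v+\sum_rG_r\Big),$$

which we centre under $P_0$. We claim that $var_h(\Xi)\to1$.

Put $\lambda_h=-\ln(1-q_h)=\lambda(1+O(|\theta|))$. For a binomial variable $k$ with parameters $d_v$ and $q_h$, direct calculation gives

$$\mathbb E(k\mid k\ge1)=\frac{\beta(\lambda_hd_v)}{\beta(\lambda_h)}=a_v+O(x_v|\theta|),$$

$$\Pr(k\ge1)\,var(k\mid k\ge1)=\frac{g(\lambda_hd_v)-d_vg(\lambda_h)}{\beta(\lambda_h)^2}=g(x_v)-d_vg(\lambda)+o(g(x_v)).$$

Also $\Pr(k\ge1)\sim\pi_v$. A light node contributes $\mu_v\mathbb E[\chi_v(k)^2;\,k\ge1]$ to $var_h(\Xi)$. Split this into a squared conditional mean and a conditional variance. The error in the conditional mean is negligible by Cauchy–Schwarz, since $\sum'x_v^2\theta^2/J^2=O(T/J^2)=o(\sigma^2)$. The light nodes thus contribute to $\sigma^2var_h(\Xi)$ the amount

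$$\frac Hn+\frac1{J^2}{\sum}'\big(g(x_v)-d_vg(\lambda)\big)+o(\sigma^2).$$

For heavy nodes, $var_h(k_v)\sim x_v\sim g(x_v)-d_vg(\lambda)$ uniformly. For the geometric variables,
$$\sum_rvar_h(G_r)=\sum_r\frac{\rho_r}{(1-\rho_r)^2}\sim\frac{n^2}{2w\tau}\sim\frac{\tau g(\lambda)}w.$$
Adding the three parts,

$$\sigma^2var_h(\Xi)=\frac Hn+\frac{I-\tau g(\lambda)+\tau g(\lambda)/w}{J^2}+o(\sigma^2)=\sigma^2+o(\sigma^2).$$

This proves the claim. The second derivative of $\ln\mathbb E_0e^{h\Xi}$ is $var_h(\Xi)$, so $\ln\mathbb E_0e^{h\Xi}\to h^2/2$ for every $h$. Hence $\Xi$ is asymptotically standard normal under $P_0$, and (15) applies.

### 6.3. Simulating the Sample

A true sample from $d'$ can be generated as follows. Order the stubs uniformly at random and cut the list into consecutive blocks of $w$. For RE sampling these blocks form the uniform pairing. Present the blocks in order. After block $r$ first appears, insert $G'_r$ repeated draws, each uniform among the first $r$ blocks. Here the $G'_r$ are independent and geometric with ratio $rw/\tau'$. Stop after $n_0/w$ draws.

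An observer of the auxiliary experiment imitates this by ordering the marked stubs at random and using $G_r$ in place of $G_r'$. The marked stubs followed by the unmarked ones, each group in random order, form a uniform ordering. So there are only three sources of discrepancy.

1. *The parity leaf may be marked.* This has probability at most $q_h\to0$.

2. *There may be fewer than $n_0$ marks.* By (18), the number of marks is
$$n\big(1+O_P(\lambda+J^{-1/2}+\sqrt{T/I})\big)=n(1+o_P(\epsilon)).$$
So this event has probability tending to zero.

3. *The geometric laws differ.* Given $d'$, they belong to one exponential family, with natural parameters differing by $\Delta=\ln(\tau'/\tau)-\theta$. For $|\Delta|\le1$, their total Kullback–Leibler divergence is $O(n\lambda\Delta^2)$. By (18) and $n\lambda=O(J)$, this is $o_P(1)+O_P(T\lambda)=o_P(1)$.

By Pinsker's inequality, the joint laws of $d'$ and the sample, true and imitated, are within $o(1)$ in total variation.

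Apply $\widetilde N$ to the imitation and set $\widetilde h=(\widetilde N-N)/(N\sigma)$. By (17) and $\Pr(d'\in\mathcal U_\delta)\to1$, for each $h$,

$$\mathbb E_h\min\{K,(\widetilde h-h)^2\}\le\sup_{d'\in\mathcal U_\delta}r_K(\widetilde N,d')+o(1).$$

Now (15) proves the first assertion of the lemma.

### 6.4. Simple Graphs

Assume $nd_{\max}^2=o(\tau)$. Let $B$ be the number of loops and surplus parallel edges in the configuration model on $d'\in\mathcal U_\delta$. The moment bounds of Section 5.3 give $\mathbb EB=O(d_{\max}^2)$, so $B=o_P(\tau/n)$.

We remove these edges by switchings, a standard device (see [9]). Given a loop or parallel edge $uv$, choose a non-loop edge $u'v'$ with neither end equal or adjacent to $u$ or $v$. At most $B+O(d_{\max}^2)=o_P(\tau)$ edges are excluded, so with probability tending to one such an edge exists at every step. Replace the two edges by $uu'$ and $vv'$. This preserves the degrees and lowers $B$.

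The process ends in a simple graph after changing at most $2B$ edges. The sample meets a changed edge with conditional probability $O(nB/\tau)=o_P(1)$. The conclusion of Section 6.3 therefore holds for this random simple graph, which proves the second assertion. □

## 7. References

[1] J. M. Alho. 1990. Logistic regression in capture-recapture models. *Biometrics* 46.

[2] A. Ben-Hamou, R. I. Oliveira, and Y. Peres. 2018. Estimating graph parameters with random walks. arXiv:1709.00869.

[3] L. Beretta and J. Tětek. 2021. Better sum estimation via weighted sampling. arXiv:2110.14948.

[4] A. Bhattacharya, S. Mondal, and P. Pradhan. 2026. Almost instance optimal sum and moment estimation using weighted sampling. arXiv:2610.08134.

[5] B. J. Braams. 2025. A better linear unbiased estimator for averages over discrete structures. arXiv:2507.19294.

[6] C. Fan and W. Shin. 2026. The matching number characterizes the query complexity of edge counting and degree moment estimation. arXiv:2610.14604.

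[7] P. G. M. van der Heijden, R. Bustami, M. J. L. F. Cruyff, G. Engbersen, and H. C. van Houwelingen. 2003. Point and interval estimation of the population size using the truncated Poisson regression model. *Statistical Modelling* 3.

[8] R. M. Huggins. 1989. On the statistical analysis of capture experiments. *Biometrika* 76.

[9] S. Janson. 2020. Random graphs with given vertex degrees and switchings. *Random Structures & Algorithms* 57.

[10] V. Kanade, F. Mallmann-Trenn, and V. Verdugo. 2017. How large is your graph? arXiv:1702.03959.

[11] L. Katzir, E. Liberty, and O. Somekh. 2011. Estimating sizes of social networks via biased sampling. In *WWW*, 597–606.

[12] J. Lu and H. Wang. 2017. Uniform random sampling not recommended for large graph size estimation. *Information Sciences*.

[13] A. W. van der Vaart and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer.
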